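\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\NP}{\textsf{NP}}

\title{On the Intelligibility Profiles of Boolean Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Audemard et al.\ measure the intelligibility of a family of Boolean classifiers by which of $9$ XAI queries it answers in polynomial time. Each family they examine answers all of the queries or none. We determine what else can happen. For families closed under conditioning, \emph{exactly $27$ of the $512$ sets of queries} can be tractable while the remaining queries are \NP-hard, unless $\NP=\textsf{RP}$. The number is $20$ if features can also be negated. One of the implications behind this count requires a new algorithm: computing the largest distance from an instance to its own class is enough to enumerate minimum-cardinality explanations with randomized polynomial delay. The same algorithm learns an $r$-uniform hypergraph with $M$ edges and $n$ vertices from $M\cdot\mathrm{poly}(r,\log n)$ edge-detecting queries, removing the factor $2^{4r}$ from the bound of Angluin and Chen.
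\end{abstract}

\section{Introduction}

\emph{In how many ways can a classifier be intelligible?} Audemard, Bellart, Bounia, Koriche, Lagniez, and Marquis \cite{source} give this question a precise meaning. They fix the $9$ explanation and verification queries of Table~\ref{tab:queries}, and identify the \emph{computational intelligibility} of a family of classifiers with the set of queries that are tractable for it. This leaves room for $512$ answers, of which they observe two. Decision trees support every query, and their six other families, from DNF formulae to binarized neural networks, support none.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|l|}
\hline
\textbf{Query} & \textbf{Task}\\
\hline\hline
EMC & list the minimum-cardinality explanations of an instance\\
DPI & find a prime implicant explanation of an instance\\
ECO & list the counterfactual explanations of an instance\\
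\hline\hline
CIN & count the instances of a class\\
EIN & list the instances of a class\\
IMA & test whether a term is mandatory, or forbidden, in a class\\
IIR & test whether a feature is irrelevant\\
IMO & test whether a feature is monotone, or anti-monotone\\
MCP & compute the largest distance from an instance to a member of its class\\
\hline
\end{tabular}
\caption{The XAI queries of \cite{source}.}\label{tab:queries}
\end{table}

The complexity of explanation is usually studied one family at a time \cite{barcelo,ordyniak,bassan}, or through sufficient conditions borrowed from knowledge compilation \cite{akm,huang}. Neither approach says which combinations of queries are possible. As far as we know, this question has not been raised. Its answer tells us how many independent tests the $9$ queries contain, and which entries of an intelligibility map follow from the others.

We answer it for families closed under \emph{conditioning}, that is, under fixing the values of some features. All seven families of \cite{source} have this property, as do all the languages of the knowledge compilation map \cite{map}. Writing $q\to q'$ when an efficient algorithm for $q$ yields one for $q'$, we show that
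\begin{equation}\label{eq:arrows}
\begin{gathered}
\mathrm{DPI}\leftrightarrow\mathrm{EIN}\leftrightarrow\mathrm{IMA},\qquad
\mathrm{IMO}\to\mathrm{IIR}\to\mathrm{DPI},\qquad
\mathrm{CIN}\to\mathrm{DPI},\\
\mathrm{ECO}\to\mathrm{DPI},\qquad
\mathrm{ECO}\to\mathrm{MCP}\to\mathrm{EMC},
\end{gathered}
\end{equation}
where only the last arrow uses randomization. Our main result is that \emph{there is no other law}, even with several queries as premises. Exactly $27$ sets are closed under these arrows. For each of them, we give a fully expressive family for which the queries in the set are tractable and all the others are \NP-hard.

Most of the arrows follow from standard self-reductions. The work lies in three places. First, $\mathrm{MCP}\to\mathrm{EMC}$ does not follow from the usual backtracking, because an MCP algorithm can be told to keep a feature but cannot be told to change one. Second, separating CIN from IIR calls for two classifiers whose instances can be counted in every subcube, but whose equivalence is hard to decide. Third, separating MCP from DPI calls for classifiers on which one positive instance is \NP-hard to find, although, given one, the farthest positive instances in any subcube containing it are easy to find.

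Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:families} introduces seven families from which all the examples are assembled, and Section~\ref{sec:queries} defines the queries and profiles. The results are proved, and compared with earlier ones, in Section~\ref{sec:results}. Section~\ref{sec:conclusion} lists what remains open.

\section{Formal Preliminaries}\label{sec:prelim}

Let $\B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. An \emph{instance} is a vector $x\in\B^n$, and $|x|$ is its number of ones. Distances are Hamming distances. A \emph{classifier} $\rho$ is a string that lists $n$ features and denotes a function $\B^n\to\B$. Its \emph{class} $c\in\B$ is the set $\{x:\rho(x)=c\}$. Instances of class $1$ are \emph{positive}, and the others are \emph{negative}.

A consistent term defines a \emph{subcube} $Q$. The features occurring in the term are \emph{fixed}, and the others are \emph{free}. The \emph{antipode} of $x\in Q$ in $Q$ is obtained by flipping all free features.

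A \emph{family} is a polynomial-time recognizable set of classifiers for which $\rho(x)$ can be computed in polynomial time. A family is
\begin{itemize}
\item \emph{complete} if it represents every Boolean function;
\item \emph{conditionable} if, from $\rho$ and $Q$, one can compute in polynomial time a member representing the restriction of $\rho$ to $Q$, as a function of the free features;
\item \emph{symmetric} if, from $\rho$ and $z\in\B^n$, one can compute in polynomial time a member representing $x\mapsto\rho(x\oplus z)$.
\end{itemize}
With rational parameters, the seven families of \cite{source} have all three properties. For the last two, it suffices to edit literals, branches, or first-layer weights and biases.

A problem is \emph{tractable} if it has a deterministic polynomial-time algorithm or, for an enumeration problem, a deterministic polynomial-delay algorithm. Reductions are deterministic Cook reductions. A reduction to an enumeration problem may read polynomially many outputs and must be correct whatever their order.

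We use one result from coding theory, obtained by concatenating Reed--Solomon and Hadamard codes. Let $\F$ be the field with $16$ elements.

\begin{fact}[Guruswami and Sudan \cite{gs}]\label{fact:code}
For every fixed $\eta>0$ there is a polynomial-time computable encoding $\Enc:\B^m\to\F^L$, defined for all $m$ with $L$ polynomial in $m$, that has two properties. The encodings of distinct strings differ in at least $L/2$ positions. Given $y\in\F^L$, all $w$ such that $\Enc(w)$ agrees with $y$ in at least $(1/16+\eta)L$ positions can be listed in polynomial time.
\end{fact}

\section{Seven Families of Boolean Classifiers}\label{sec:families}

A member of each family below consists of the object described together with a subcube, and denotes the restriction to that subcube. The families are therefore conditionable. In return, their algorithms will have to work in every subcube.

\paragraph{Connectivity Classifiers.} The features are the edges of a multigraph. An instance is positive if the edges set to $1$ connect all the vertices.

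\paragraph{Switched OBDDs.} Two ordered binary decision diagrams $g_0,g_1$ over the same variables, possibly with different orders, define $\rho(s,x)=g_s(x)$, where $s$ is one more feature.

\paragraph{Perturbed Parities.} Let $\alpha$ be a CNF formula over $m\ge2$ variables. For $w\in\B^m$, we describe a subcube $C_w$ by a word over $\{0,1,*\}$, where $*$ marks a free feature. The word starts with three copies of $w$. Then, for each pair $i<j$ in $[m]$, it has the block
\[
1^{a}\,{*}\,0^{3-a},\qquad\text{where } a=2w_i+w_j.
\]
The positions of a block are numbered from $0$ to $3$, so the star is at position $a$. The classifier is
\[
\rho(s,x)=(|x|\bmod 2)\oplus\bigl(s\wedge[x\in Z]\bigr),\qquad\text{where } Z=\bigcup_{w\models\alpha}C_w .
\]

\begin{example}
For $m=2$, the four subcubes are $000000\,{*}000$, $010101\,1{*}00$, $101010\,11{*}0$, and $111111\,111{*}$.
\end{example}

\paragraph{Affine Classifiers.} The positive instances are the solutions of a given system of linear equations modulo $2$.

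\medskip
The next two families are specified by a graph $(V,E)$ with $E\ne\emptyset$. For $U\subseteq V$, let $\cut(U)\in\B^E$ indicate the edges with exactly one end in $U$. This map is linear modulo $2$, so Gaussian elimination turns members of both families into affine classifiers.

\paragraph{Dual-Rail Cuts.} There are $2|E|$ features. The positive instances consist of $\cut(U)$ followed by its complement, for $U\subseteq V$.

\paragraph{Padded Cuts.} There is one feature per edge, and each vertex has $2|E|$ features, called its copies. The positive instances are the vectors $x_U$, for $U\subseteq V$. In $x_U$, the edge features spell $\cut(U)$, and the copies of a vertex are all $1$ if it belongs to $U$ and all $0$ otherwise.

\paragraph{Coded CNF Formulae.} View $\F$ as a $4$-dimensional vector space modulo $2$, and index the bits of a $16$-bit word by $\F$. For $a\in\F$, take the Hadamard word $(\langle a,v\rangle)_{v\in\F}$ and its complement. In both, overwrite position $a$ with $1$ and position $a+1$ with $0$. Let $A_a$ be the resulting pair of words. Before overwriting, words coming from different symbols are at distance $8$. Hence:
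\begin{itemize}
\item[(A1)] the two words of $A_a$ are at distance $14$;
\item[(A2)] if $a\ne b$, a word of $A_a$ and a word of $A_b$ are at distance between $4$ and $12$;
\item[(A3)] fixing any one position, to either value, rules out both words of some $A_a$.
\end{itemize}
Take $\Enc$ from Fact~\ref{fact:code} with $\eta=1/3360$, and let $P_w=\prod_{i\in[L]}A_{\Enc(w)_i}\subseteq\B^{16L}$. A CNF formula $\alpha$ over $m$ variables defines the classifier whose positive class is the disjoint union $\bigcup_{w\models\alpha}P_w$. To evaluate it, one reads a symbol from each block, recovers $w$ with the decoder, and checks $\alpha$.

\section{XAI Queries and Intelligibility Profiles}\label{sec:queries}

We recall the queries of \cite{akm,source}. Each takes a classifier $\rho$ as part of its input.

\paragraph{Queries about an instance $x$.} EMC enumerates the instances with the fewest ones among those $y\le x$ (coordinatewise) such that $\rho(y)=\rho(x)$. DPI returns a subset-minimal term that is satisfied by $x$ and on whose subcube $\rho$ is constant. ECO enumerates the instances of the other class that are nearest to $x$. MCP returns the largest distance from $x$ to an instance of its own class.

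\paragraph{Queries about a class $c$.} CIN counts the instances of the class, and EIN enumerates them. IMA decides whether a given term is satisfied by all of them (\emph{mandatory}), or by none of them (\emph{forbidden}). Both hold if the class is empty.

\paragraph{Queries about a feature.} Let $\rho_0,\rho_1$ be the restrictions obtained by fixing the feature to $0$ and to $1$. IIR asks whether a given class is preserved by flipping the feature, that is, whether $\rho_0=\rho_1$. IMO asks whether a given class is preserved by raising, or by lowering, the feature. It thus consists of the two tests $\rho_0\le\rho_1$ and $\rho_1\le\rho_0$.

\medskip
For an enumeration query $q$, the \emph{one-output version} $q[1]$ returns one solution or reports that there is none. We also use two auxiliary problems. CONST asks whether $\rho$ is constant. FAR enumerates the instances of the class of $x$ that are farthest from $x$.

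\begin{example}
The running example of \cite{source} has positive class $\{1011,1100,1101,1110,1111\}$. For $x=1111$, MCP returns $2$, while FAR and EMC both return $1100$ alone. In general, EMC is FAR in the subcube that fixes the zeros of $x$.
\end{example}

\begin{definition}
A set $S$ of the $9$ queries is a \emph{profile} of a family if, for that family, every query in $S$ is tractable and every other query is \NP-hard. The set $S$ is \emph{closed} if $q\in S$ implies $q'\in S$ for each arrow $q\to q'$ of \eqref{eq:arrows}.
\end{definition}

The closed sets without DPI are $\emptyset$, $\{\mathrm{EMC}\}$, and $\{\mathrm{EMC},\mathrm{MCP}\}$. Any other closed set consists of DPI, EIN, IMA, and a possibly empty prefix of each of the sequences
\[
(\mathrm{CIN}),\qquad(\mathrm{IIR},\mathrm{IMO}),\qquad(\mathrm{EMC},\mathrm{MCP},\mathrm{ECO}).
\]
There are thus $3+2\cdot3\cdot4=27$ closed sets. Among them, $2+2\cdot3\cdot3=20$ contain both or neither of EMC and MCP.

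\section{On the Profiles of Conditionable Families}\label{sec:results}

We first give the enumeration algorithm behind $\mathrm{MCP}\to\mathrm{EMC}$. We then prove the arrows, compute the profiles of the seven families, and deduce the classification.

\begin{proposition}\label{prop:enum}
Let $\cH$ be a nonempty collection of $r$-element subsets of an $n$-element set $X$, with $r\ge1$ known. Suppose an oracle tells whether a given $F\subseteq X$ includes a member of $\cH$. For every $\varepsilon\in(0,1)$, a randomized algorithm outputs members of $\cH$ without repetition, with delay polynomial in $n$ and $\log(1/\varepsilon)$, and outputs all of them with probability at least $1-\varepsilon$. It makes $O\bigl(|\cH|\,\lambda^3(\lambda+\ln(1/\varepsilon))\bigr)$ oracle calls, where $\lambda=\lceil 2r(1+\ln n)\rceil$.
\end{proposition}

\begin{proof}
We describe the algorithm and bound its cost, then prove a counting inequality, and finally use it to bound the probability of missing a member.

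\medskip\noindent\emph{Part 1: the algorithm.}
If $F$ includes a member, we can \emph{extract} one with $O(\lambda)$ calls. List the elements of $F$ and set $C=\emptyset$. By binary search, find the shortest prefix whose union with $C$ includes a member. Move the last element of that prefix to $C$, and discard all later elements. Every member that remains available includes $C$, so $C$ is a member after $r$ rounds.

Let $K=\lceil\lambda(\lambda+\ln(1/\varepsilon))\rceil$. We keep a global list $\cD$ of discovered members, initially empty and indexed by a trie. We extract $T_0$ from $X$ and call $\textsc{Explore}(X,T_0)$, where $\textsc{Explore}(F,T_0)$ is the following procedure.\footnote{We assume exact sampling. There are at most $2^n\,\mathrm{poly}(n,\log(1/\varepsilon))$ draws, so polynomially many fair coins per draw suffice to make the total sampling error smaller than $\varepsilon/2$. One then runs the algorithm with $\varepsilon/2$.}
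\begin{enumerate}
\item Append $T_0$ to $\cD$. Let $u=|F|-r$, and return if $u=0$. Let $J=u-\lfloor u/(2r)\rfloor$.
\item For every $T$ appended to $\cD$ since this call began, including those appended by nested calls while the loop is running, perform $K$ \emph{trials from $T$}. A trial has two steps.
\begin{enumerate}
\item Draw $e\in T$ uniformly, draw $j\in[J]$ with probability proportional to $1/j$, and draw a uniform $j$-element subset $R$ of $F\setminus T$. Let $G=(T\setminus\{e\})\cup R$.
\item If $G$ includes a member, extract one, say $T'$. If $T'\notin\cD$, call $\textsc{Explore}(G,T')$.
\end{enumerate}
\end{enumerate}
All members appended during a call are subsets of its argument $F$. A nested call has
\[
|G|-r=j-1\le J-1<u\bigl(1-1/(2r)\bigr).
\]
With the root at depth $0$, a call at depth $\lambda$ therefore has $u\le n\exp(-\lambda/(2r))<1$ and performs no trial.

Trials from $T$ are performed only by the calls that are active when $T$ is appended, so there are at most $\lambda K$ of them. At every moment, then, at most $\lambda K|\cD|$ trials have been performed. This gives the bound on oracle calls. To obtain polynomial delay, we output the next entry of $\cD$ after every $\lambda K$ trials, and the remaining entries once the search has ended. The same inequality shows that an entry is always available.

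\medskip\noindent\emph{Part 2: a counting inequality.}
Fix $H\in\cH$ and a set $F\supseteq H$ with $u=|F|-r\ge1$. Let $\cT$ be a nonempty collection of $r$-element subsets of $F$, with $H\notin\cT$. Let $p(T,\cT)$ be the probability that a trial from $T$ inside $F$ draws a set $G$ that includes $H$ and no member of $\cT$. We claim that
\begin{equation}\label{eq:key}
\sum_{T\in\cT}p(T,\cT)\ \ge\ \frac1\lambda .
\end{equation}

Consider the reverse experiment: start from $H$, and add the $u$ elements of $F\setminus H$ in uniformly random order. Initially no member of $\cT$ is included, because all sets have size $r$. At the end they all are. Suppose this first happens for some member at step $j$. Let $e$ be the element added at that step, and $G$ the set just before it. Each possible outcome $(G,e)$ with $|G|=r+j-1$ has probability
\[
\frac{1}{\binom{u}{j-1}(u-j+1)}=\frac1{j\binom uj}.
\]
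Moreover, $j\le J$ with probability at least $1/2$. Indeed, fix any $T\in\cT$. If $j>J$, one of the at most $r$ elements of $T\setminus H$ is among the last $\lfloor u/(2r)\rfloor$ to be added.

For each outcome $(G,e)$ with $j\le J$, choose $T\in\cT$ with $T\subseteq G\cup\{e\}$. Then $e\in T$, and $R=G\setminus T$ has $j$ elements. A trial from $T$ draws $(e,j,R)$ with probability
\[
\frac1{rh}\cdot\frac1{j\binom uj},\qquad\text{where } h=\sum_{i=1}^J\frac1i\le1+\ln n .
\]
That draw produces $G$, which includes $H$ and no member of $\cT$. Distinct outcomes $(G,e)$ give distinct triples $(T,e,R)$. The sum in \eqref{eq:key} is thus at least $1/(2rh)\ge1/\lambda$.

\medskip\noindent\emph{Part 3: the probability of missing $H$.}
Say that a call $\textsc{Explore}(F,T_0)$ is \emph{clean} if $H\subseteq F$ and, just before the call, $F$ includes no member of $\cD$. We show, by downward induction on $k$, that a clean call at depth $k$ returns without discovering $H$ with probability at most $(\lambda-k)\exp(-K/\lambda)$, whatever the preceding history. If $u=0$, then $T_0=F=H$. This covers $k=\lambda$.

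Suppose $u\ge1$. Say that a trial of this call \emph{succeeds} if its set $G$ includes $H$ and no current member of $\cD$. A successful trial launches a clean call at depth $k+1$. Let $p_t$ be the probability that the $t$-th trial of this call succeeds, given everything that precedes it. Since $(1-p)\exp(p)\le1$, the variables
\[
Y_t=[\text{none of the first $t$ trials succeeds}]\cdot\exp(p_1+\dots+p_t)
\]
form a nonnegative supermartingale with $Y_0=1$. The number of trials is bounded, so its final value has expectation at most $1$.

Assume the call returns without discovering $H$, and let $\cT$ be the collection of all members appended during the call. Because the call is clean, at all times during the call every member of $\cD$ included in $F$ belongs to $\cT$. Each of the $K$ trials from $T\in\cT$ therefore had $p_t\ge p(T,\cT)$, and \eqref{eq:key} gives $\sum_tp_t\ge K/\lambda$. By Markov's inequality, the probability that $H$ is missed and no trial succeeds is at most $\exp(-K/\lambda)$. If some trial succeeds, the call launched by the first such trial misses $H$ with probability at most $(\lambda-k-1)\exp(-K/\lambda)$. This completes the induction.

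The root call is clean for every $H$. Both $|\cH|\le n^r$ and $\lambda$ are at most $\exp(\lambda/2)$. Hence some member is missed with probability at most $\exp(\lambda-K/\lambda)\le\varepsilon$.
\end{proof}

\begin{proposition}\label{prop:arrows}
The following hold for every conditionable family.
\begin{enumerate}
\item[(a)] CONST reduces to each of DPI, EIN[1], IMA, CIN, IIR, and ECO[1]. IIR reduces to IMO.
\item[(b)] If CONST is tractable, so are DPI, EIN, and IMA.
\item[(c)] MCP reduces to ECO[1]. If ECO[1] is tractable, so are ECO and FAR. If FAR is tractable, so are MCP and EMC.
\item[(d)] EMC[1] reduces to MCP. If MCP is tractable, EMC has a randomized polynomial-delay algorithm with the guarantee of Proposition~\ref{prop:enum}.
\item[(e)] If the family is symmetric, MCP reduces to EMC[1].
\end{enumerate}
\end{proposition}

\begin{proof}
We take the statements in order.
\begin{itemize}
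\item[(a)] For $n\ge1$, each of the following is equivalent to $\rho$ being constant: the term returned by DPI is empty; EIN[1] finds some class empty; both $x_1$ and $\overline{x_1}$ are mandatory in some class; CIN returns $0$ or $2^n$; every feature is irrelevant; ECO[1] finds no solution. The two IMO tests together decide IIR.

\item[(b)] Conditioning, one CONST test, and one evaluation decide whether a subcube meets a class. For DPI, drop the literals of $x$ one at a time whenever the subcube still misses the other class. For EIN, fix the features in order by depth-first search, entering only subcubes that meet the class. A term is forbidden if its subcube misses the class. It is mandatory if the negation of each of its literals is forbidden.

\item[(c)] With ECO[1] we can compute the distance from any $y$ to the part of class $c$ that lies in a subcube $Q$. Let $y'$ be the point of $Q$ nearest to $y$. The answer is the distance from $y$ to $y'$, plus, if $\rho(y')\ne c$, the counterfactual distance of $y'$ in the restriction to $Q$ (possibly infinite). A depth-first search that enters only subcubes attaining the optimum then lists, with polynomial delay, the members of class $c$ nearest to $y$, as in \cite{lawler}.

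Taking $y=x$ and $c\ne\rho(x)$ solves ECO. Taking for $y$ the antipode of $x$, and $c=\rho(x)$, solves FAR. The first output of FAR gives MCP, and FAR in the subcube fixing the zeros of $x$ is EMC.

\item[(d)] Let $X=\{i:x_i=1\}$, and let $x^H$ be $x$ with the features in $H\subseteq X$ set to $0$. For $F\subseteq X$, fix the features outside $F$ to their values in $x$. On the resulting restriction, MCP returns
\[
\mu(F)=\max\{|H|:H\subseteq F,\ \rho(x^H)=\rho(x)\}.
\]
Let $r=\mu(X)$. If $r=0$, the only explanation is $x$. Otherwise, the explanations are the $x^H$ with $H$ in
\[
\cH=\{H\subseteq X:|H|=r,\ \rho(x^H)=\rho(x)\}.
\]
A set $F$ includes a member of $\cH$ if and only if $\mu(F)=r$. One extraction solves EMC[1] deterministically, and Proposition~\ref{prop:enum} solves EMC.

\item[(e)] Negate the features that are $0$ in $x$, so that $x$ becomes $(1,\dots,1)$. If EMC[1] now returns $y$, the answer to MCP is $n-|y|$.\qedhere
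\end{itemize}
\end{proof}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Family} & \textbf{Hard queries} & \textbf{Shown hard} & \textbf{Shown tractable}\\
\hline\hline
Connectivity classifiers & CIN & CIN & ECO[1], IMO\\
Switched OBDDs & IMO & IMO & ECO[1], CIN, IIR\\
Perturbed parities & IIR, IMO & IIR & ECO[1], CIN\\
Affine classifiers & EMC, MCP, ECO & EMC[1] & CIN, IMO\\
Dual-rail cuts & MCP, ECO & MCP & EMC, CIN, IMO\\
Padded cuts & ECO & ECO[1] & FAR, CIN, IMO\\
Coded CNF formulae & all but EMC, MCP & CONST & FAR\\
\hline
\end{tabular}
\caption{The seven families. The last two columns give the plan of the proof.}\label{tab:families}
\end{table}

\begin{proposition}\label{prop:families}
For each family of Table~\ref{tab:families}, the queries in the second column are \NP-hard, even in their one-output versions, and the other queries are tractable.
\end{proposition}

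\begin{proof}
By the deterministic statements of Proposition~\ref{prop:arrows}, it suffices to establish the last two columns.

We will use the following observation three times. Suppose the positive instances of a subcube $Q$ form an affine space, or no two of them are adjacent. Then FAR is easy for a \emph{negative} $x\in Q$. Let $y$ be its antipode in $Q$. If $y$ is negative, it is the only solution. Otherwise the solutions are the negative neighbors of $y$ in $Q$, provided there is one. In the affine case there is, since an affine space containing $y$ and all its neighbors in $Q$ contains $x$. In the other case, $y\ne x$ has a neighbor in $Q$, and every neighbor is negative.

\begin{itemize}
\item \textbf{Connectivity classifiers.} Fixing an edge to $1$ contracts it, and fixing it to $0$ deletes it, so a restriction is again given by a multigraph. CIN counts connected spanning subgraphs. This is the value of the Tutte polynomial at $(1,2)$, which is \#\textsf{P}-hard to compute \cite{jvw}.

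The classifier is monotone. If $x$ is negative and its subgraph has $k$ components, a nearest positive instance adds $k-1$ edges joining them, and exists if the multigraph is connected. If $x$ is positive, a nearest negative instance removes a minimum cut of its subgraph, and exists if there are at least two vertices. This solves ECO[1].

For IMO, $\rho_0\le\rho_1$ always holds. The converse holds exactly when the multigraph is disconnected or the edge is a loop, since otherwise the edge lies in a spanning tree.

\item \textbf{Switched OBDDs.} A restriction is a switched OBDD or a single OBDD. Counting paths with the usual weights solves CIN. For ECO[1], compute in each diagram a shortest path to the desired sink, where an arc costs $1$ if it contradicts $x$ and $0$ otherwise, and add $1$ if $s$ changes.

Equivalence of two OBDDs is decidable in polynomial time even when their orders differ, whereas entailment is co\NP-complete \cite{fhs} (see also \cite{map}). The feature $s$ is irrelevant if and only if $g_0\equiv g_1$. Another feature is irrelevant if and only if it is irrelevant in both diagrams. So IIR is tractable, while IMO on $s$ decides whether $g_0\models g_1$.

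\item \textbf{Perturbed parities.} The feature $s$ is irrelevant if and only if $\alpha$ is unsatisfiable, so IIR is \NP-hard.

Distinct subcubes $C_w$ are at distance at least $3$. Hence $Z$ meets any $2$-dimensional subcube in a subcube or not at all, and never in exactly two opposite corners. It follows that neither $\rho(0,\cdot)$ nor $\rho(1,\cdot)$ is constant on a $2$-dimensional subcube. If $Q$ has two free features other than $s$, every instance thus has a counterfactual within distance $2$. Otherwise $Q$ has at most four points. Exhaustive search solves ECO[1] in both cases.

For CIN we may assume that $s$ is fixed, and the case $s=0$ is immediate. For $s=1$ and a subcube $Q$ of the other features, the number of positive instances is
\[
\bigl|\{x\in Q:|x|\text{ odd}\}\bigr|+\sum_{w\models\alpha}\ \sum_{x\in C_w\cap Q}(-1)^{|x|}.
\]
An inner sum vanishes unless $C_w\cap Q$ is a single point. In a given block, call $a\in\{0,1,2,3\}$ \emph{live} if $Q$ fixes position $a$ and is compatible with $1^a{*}0^{3-a}$. If $C_w\cap Q$ is a single point, then $2w_i+w_j$ is live in block $(i,j)$ for all $i<j$.

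A block cannot have three live values $a<b<c$: position $b$ would be fixed, to $0$ because of $a$ and to $1$ because of $c$. On the other hand, any three distinct binary strings have distinct projections on some pair of positions. So, for each $k\ge2$, at most two strings in $\B^k$ are live in all blocks $(i,j)$ with $j\le k$. We compute these strings for $k=2,\dots,m$ by extending them one bit at a time. At most two candidates $w$ remain, and we evaluate their terms directly.

\item \textbf{Affine classifiers.} Restrictions are affine. Gaussian elimination gives the size of an affine space and tests inclusion between two such spaces, which solves CIN and IMO. This also applies to the next two families.

The complements of the vectors $\cut(U)$ form an affine space containing $(1,\dots,1)$. A minimum-cardinality explanation of that instance has $|E|-\max_U|\cut(U)|$ ones. Computing the size of a maximum cut is \NP-hard \cite{gjs}, hence so is EMC[1].

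\item \textbf{Dual-rail cuts.} On the positive instance given by $U=\emptyset$, MCP returns twice the size of a maximum cut.

In any subcube, all positive instances have the same number of ones, so a positive instance is its own unique minimum-cardinality explanation. For a negative instance, fix its zeros and apply the observation.

\item \textbf{Padded cuts.} Let $y$ set every edge feature to $1$, and exactly half of the copies of each vertex to $1$. Then $y$ is negative, and its distance to $x_U$ is $|V||E|+|E|-|\cut(U)|$. So ECO[1] finds a maximum cut.

For FAR, the observation leaves only the case of a positive $x\in Q$. The positive instances of $Q$ are the vectors $x\oplus x_U$ such that $U$ cuts no fixed edge and contains no vertex with a fixed copy. There is a largest such set $U^*$, which includes all the others. It is the union of the components of the graph of fixed edges that have no vertex with a fixed copy. The distance from $x$ to $x\oplus x_U$ is $2|E||U|+|\cut(U)|$, and $|\cut(U)|\le|E|$. Hence $x\oplus x_{U^*}$ is the unique solution.

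\item \textbf{Coded CNF formulae.} By (A1) and (A2), no two positive instances are adjacent. In particular, negative instances exist, and $\rho$ is constant if and only if $\alpha$ is unsatisfiable. So CONST is \NP-hard.

For FAR, the observation again leaves the case of a positive instance, say $x\in P_w\cap Q$. Let $\tau$ be the number of blocks \emph{touched} by $Q$, meaning that they contain a fixed feature. We compute a polynomial-size list of strings $w'$ such that every solution lies in one of the sets $P_{w'}$.
\begin{itemize}
\item Suppose $\tau<L/14$. In each untouched block of $x$, substitute the other word of the same pair $A_a$. This gives a point of $P_w\cap Q$ at distance $14(L-\tau)>13L$ from $x$. For $w'\ne w$, the encodings differ in at least $L/2$ blocks. By (A1) and (A2), every point of $P_{w'}$ is then within distance $14L-2(L/2)=13L$ of $x$. The list consists of $w$ alone.

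\item Suppose $\tau\ge L/14$. By (A3), each touched block $i$ rules out some symbol $b_i$. For $\gamma\in\F\setminus\{0\}$ and $\gamma'\in\F$, form the word that has $b_i+\gamma$ at each touched position $i$, and $\gamma'$ elsewhere. If $P_{w'}$ meets $Q$, the average agreement of $\Enc(w')$ with these $240$ words is
\[
\frac{\tau}{15}+\frac{L-\tau}{16}=\frac L{16}+\frac{\tau}{240}\ge\Bigl(\frac1{16}+\eta\Bigr)L .
\]
Decoding the $240$ words by Fact~\ref{fact:code} therefore lists every such $w'$.
\end{itemize}
Discard the strings that do not satisfy $\alpha$ or for which $P_{w'}\cap Q$ is empty. For each remaining string, $P_{w'}\cap Q$ is a product of sets of size at most two, and so is the set of its points farthest from $x$. We keep the strings attaining the largest distance, and enumerate the corresponding disjoint products with polynomial delay.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{prop:main}
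Each of the $27$ closed sets is a profile of a complete conditionable family, for which the other queries are \NP-hard even in their one-output versions. For the $20$ closed sets containing both or neither of EMC and MCP, the family can be chosen symmetric. Unless $\NP=\textsf{RP}$, conditionable families have no profiles besides these $27$, and symmetric conditionable families have none besides these $20$.
\end{proposition}

\begin{proof}
For every query $q$, the queries from which $q$ can be reached in \eqref{eq:arrows}, including $q$ itself, form the second entry of a row of Table~\ref{tab:families}. If $S$ is closed and $q\notin S$, that entry is disjoint from $S$. The complement of $S$ is therefore a union of such entries. Take the corresponding families together with decision trees, and tag each classifier with the name of its family. Decision trees are complete and conditionable, and support all $9$ queries \cite[Proposition~1]{source}. By Proposition~\ref{prop:families}, the tagged union has profile $S$.

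If $S$ contains both or neither of EMC and MCP, dual-rail cuts are not needed: when MCP is missing, so is EMC, and the affine row covers the dual-rail row. Make the other families symmetric by attaching a vector $z$ to each classifier, so that it denotes $x\mapsto\rho(x\oplus z)$. Hardness is preserved. So is the tractability of FAR and of every query other than EMC. In these families EMC is tractable only when FAR is, so it remains tractable by Proposition~\ref{prop:arrows}(c).

Conversely, let $S$ be a profile of a conditionable family. Suppose that $S$ is not closed, or that the family is symmetric and $S$ contains EMC but not MCP. By Proposition~\ref{prop:arrows}, some \NP-hard query then has a polynomial-time or polynomial-delay algorithm with exponentially small error probability. Hence $\NP\subseteq\textsf{BPP}$, which gives $\NP=\textsf{RP}$ by the self-reducibility of SAT.
\end{proof}

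Randomization matters only for the full version of EMC. With EMC[1] in its place, every arrow is deterministic. In that case, assuming just $\textsf{P}\ne\NP$, the possible sets of tractable queries are exactly the $27$ closed sets, even if the other queries are not required to be \NP-hard.

The classification also says what must be proved to place a conditionable family at either end of the map. All $9$ queries are tractable as soon as ECO[1], CIN, and IMO are. None of the three can be left out, since each can be the only hard query. All $9$ are hard as soon as CONST and EMC[1] are. Neither is enough alone, as coded CNF formulae and affine classifiers show.

The closest earlier work is that of Audemard, Koriche, and Marquis \cite{akm}, who derive the XAI queries from queries and transformations of the knowledge compilation map. The self-reductions in Proposition~\ref{prop:arrows}(b) and (c) are of the kind used there and in \cite{huang}, and we claim no novelty for them. The first two rows of Table~\ref{tab:families} and the affine row also rest on classical results. Standard compilation languages do not supply the row separating CIN from IIR. When they support counting they normally support weighted counting, which gives a randomized equivalence test \cite{bcw}, and hence one for IIR. The idea of encoding \NP\ witnesses with a list-decodable code appears in the work of Kumar and Sivakumar \cite{ks}. Our blocks $A_a$ add the property that a subcube too large to be decoded has its farthest positive instances in the known set $P_w$.

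Proposition~\ref{prop:enum} can be read as a result on learning a hidden uniform hypergraph. Angluin and Chen \cite{ac} learn one with $O(2^{4r}|\cH|\,\mathrm{poly}(r,\log n))$ calls to the same oracle, and the idea of querying random extensions of parts of known edges is theirs. Their bound is exponential in our application, where $r$ may be linear in $n$. Ours is polynomial in $r$ and also controls the delay, although it does not retain their bound on the number of rounds. The exchange of $H$ and $T$ in the proof of \eqref{eq:key} is in the spirit of the encoding arguments for the sunflower lemma \cite{alwz}. Buffering outputs to regularize the delay is standard \cite{cs}.

\section{Conclusion}\label{sec:conclusion}

Under conditioning, the $9$ queries of \cite{source} allow $27$ profiles, or $20$ for families that treat the two values of a feature alike. The gap observed between decision trees and the other classifiers is thus a property of those families, since the queries themselves allow $25$ intermediate profiles. Some of the families realizing them were designed for the purpose, and it would be useful to know which profiles arise among classifiers that are actually learned.

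Two technical questions remain. First, our algorithm for $\mathrm{MCP}\to\mathrm{EMC}$ is randomized and stores all the explanations it has found. We do not know whether it can be made deterministic or run in polynomial space. In particular, we have not ruled out a family with tractable MCP for which EMC has a randomized polynomial-delay algorithm but no deterministic one. Second, most of our arrows rely on conditioning, and the profiles of families that lack it are not classified here.

\end{document}
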